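# A Short Proof for Optimization under Approximate Submodularity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hassidim and Singer showed that a monotone submodular function can be maximized under a cardinality constraint to within $1-1/e-\epsilon$, even when each of its values is multiplied by consistent i.i.d. noise. We give a short, self-contained proof of their theorem, for every cardinality $k$ and for their entire class of noise distributions. The algorithm uses noisy averages to find a family of feasible sets whose mean value is high, and then picks the member that looks best. The search never queries a set of the size used in this last step, so the last step sees fresh noise. The proof also removes the need for randomization: we obtain $2/3-o(1)$ for $k=2$ and the optimal $1/2-o(1)$ for $k=1$, deterministically and with high probability.

## 1 Introduction

This paper revisits the maximization of a submodular function that can only be observed through noise. Let $f:2^N\to\mathbb{R}_{\ge0}$ be monotone and submodular, let $n=|N|$, and for $1\le k\le n$ let $\mathrm{OPT}=\max_{|S|\le k}f(S)$. An algorithm may query any set $S\subseteq N$, and it receives

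$$\tilde f(S)=\xi_S\,f(S).$$

The multipliers $\xi_S$ are drawn once, independently, from a distribution $\mathcal D$. Repeating a query therefore reveals nothing new.

The main theorem of Hassidim and Singer [HS18, Theorem 3.6] has three parts. For $k\ge3$, a deterministic polynomial-time algorithm comes arbitrarily close to $1-1/e$ with probability $1-o(1)$. For $k\ge2$, a randomized algorithm does so in expectation. For $k=1$, the best achievable ratio is $1/2$ up to $o(1)$; the precise forms are their Theorem B.2 and Claim D.1.

Their algorithm adds elements in bundles and takes a noisy maximum in every iteration. Its analysis therefore needs fine estimates on the extreme values of $\mathcal D$. Later work handles parts of the range of $k$ with randomized algorithms: Huang et al. [HWYZ22] treat $k\in\Omega(1/\epsilon)$ by non-oblivious local search, and Bhawalkar et al. [BCF+25] treat $k\in\Omega(\epsilon^{-1}\log^2(n/\epsilon))$ by a reduction to the noiseless problem.

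### 1.1 Our Contribution

We prove the whole theorem from first principles.

- **Ordinary greedy for all $k\ge5/\epsilon$.** Elements are added one at a time, and the same analysis applies from constant $k$ up to $k=n$.
- **One noisy maximum, on fresh noise.** The maximum only has to be accurate to within a constant. Of extreme values we need only the leading order of the largest sample.
- **No randomization.** For constant $k$, one extra comparison gives $k/(k+1)-o(1)$ deterministically and with high probability. In [HS18] this ratio holds in expectation, and a second algorithm gives $1-1/k-\epsilon$ with high probability.
- **A lower bound with fixed noise.** The bound for $k=1$ follows from a single likelihood ratio for exponential noise. The distribution used for this purpose in [HS18] varies with $n$.

### 1.2 Technical Overview

As in [HS18], the distribution $\mathcal D$ is fixed and $n$ tends to infinity. The multipliers are non-negative and not identically zero.

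A *generalized exponential tail* distribution in the sense of [HS18] is of one of two kinds. Either it has bounded support, with a regularity condition at the supremum, or its density for large $x$ is $\exp(-\sum_i a_ix^{\alpha_i})$, where the leading term has exponent $\alpha_0\ge1$. Both kinds satisfy the following weaker condition, which is all that we use.

**Definition.** *The distribution $\mathcal D$ is **light-tailed** if it has bounded support, or if for large $x$ it has a density $\rho(x)=\exp(-(a+o(1))x^\alpha)$ with $a>0$ and $\alpha\ge1$.*

**Theorem.** *Fix $\epsilon>0$ and a light-tailed $\mathcal D$. There is a deterministic polynomial-time algorithm that, given $k$ and access to $\tilde f$, returns a set $S$ with $|S|\le k$ such that with probability $1-o(1)$:*

$$f(S)\ge(1-1/e-\epsilon)\,\mathrm{OPT}\ \text{ if }k\ge2,\qquad f(S)\ge(1/2-o(1))\,\mathrm{OPT}\ \text{ if }k=1.$$

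*For $k=1$ and exponential noise, no randomized algorithm guarantees an expected ratio better than $1/2+O(1/\sqrt n)$.*

The $o(1)$ terms are uniform in $f$ and $k$. Since $f\ge0$, the guarantees also hold in expectation up to a factor $1-o(1)$. The theorem thus contains every part of [HS18, Theorem 3.6].

The proof rests on two facts about a large family of sets that is chosen independently of its own multipliers. First, its noisy mean is close to its true mean. Second, if its members are feasible, then the one with the largest noisy value has true value at least about the mean.

We use the first fact to find a good family, and the second to pick a set from it. Independence comes from cardinality: no set queried during the search has the same size as the members of the final family.

**Paper organization.** Section 2 proves the two facts. Section 3 gives the algorithms, the lower bound and the proof of the theorem. Section 4 credits earlier ideas and compares the proofs.

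## 2 The Mean and the Maximum of a Family

We may assume $\mathrm{OPT}>0$. Our algorithms are unaffected when all answers are multiplied by a positive constant, so in their analysis we normalize $\mathrm{OPT}=1$ and $\mathbb E[\xi]=1$. Let $O$ be an optimal set of size exactly $k$. We write $S+x$ and $S-x$ for adding and removing an element, and we break ties by a fixed order.

**Definition.** *For a family $\mathcal A$ of distinct sets, the **mean value** $f[\mathcal A]$ and the **noisy mean value** $\tilde f[\mathcal A]$ are the averages of $f$ and $\tilde f$ over $\mathcal A$. The **top set** $\mathrm{top}(\mathcal A)$ is the member of $\mathcal A$ that maximizes $\tilde f$.*

When $\mathcal D$ is unbounded, integrating the density gives

$$\Pr[\xi>t]=\exp\big(-(a+o(1))\,t^\alpha\big)\qquad\text{as }t\to\infty.\tag{1}$$

For the lower bound, integrate over $[t,t+1]$. For the upper bound, use $x^\alpha\ge t^\alpha+(x-t)$ for $x\ge t\ge1$.

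Thus for every light-tailed $\mathcal D$, the expectation $\mathbb E[e^{\lambda\xi}]$ is finite for all $\lambda$ near $0$. This is our only use of $\xi\ge0$, so the proofs also cover Gaussian multipliers with positive mean.

The first lemma is the standard Chernoff–Bernstein bound.

**Lemma 2.1.** *There is $c=c(\mathcal D)>0$ such that for every fixed family $\mathcal A$ of $m$ sets of value at most $2$, and every $\delta\in(0,1]$:*

$$\Pr\big[\,|\tilde f[\mathcal A]-f[\mathcal A]|>\delta\,\big]\le2e^{-c\delta^2m}.$$

*Proof.* The function $\ln\mathbb E[e^{\lambda(\xi-1)}]$ is smooth near $0$, and both it and its derivative vanish at $0$. So for a large enough constant $C$, it is at most $C\lambda^2$ whenever $|\lambda|\le1/C$. Take $\lambda=\delta/(8C)$ and apply Markov's inequality to $\exp\big(\pm\lambda\sum_{T\in\mathcal A}f(T)(\xi_T-1)\big)$. Each tail has probability at most $\exp(4C\lambda^2m-\lambda\delta m)=\exp(-\delta^2m/(16C))$. □

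**Lemma 2.2.** *Fix $\delta\in(0,1)$. For every fixed family $\mathcal A$ of $m$ sets of value at most $1$,*

$$f(\mathrm{top}(\mathcal A))\ge f[\mathcal A]-\delta$$

*with probability $1-o(1)$ as $m\to\infty$, uniformly in $f$ and $\mathcal A$.*

*Proof.* Let $v=f[\mathcal A]$ and $\eta=\delta/3$. We may assume $v>\delta$. Call $T\in\mathcal A$ *good* if $f(T)\ge v-\eta$. If a fraction $p$ of the sets is good, then $v\le p+(v-\eta)$. Hence at least $\eta m$ sets are good.

There is a threshold $b=b(m)>0$ such that

$$m\Pr[\xi>(1+\eta)b]\to0\qquad\text{and}\qquad m\Pr[\xi>(1-\eta)b]\to\infty.$$

If $\mathcal D$ is bounded, take the supremum of its support. Otherwise take $b=((\ln m)/a)^{1/\alpha}$, for which (1) gives $\Pr[\xi>\theta b]=m^{-\theta^\alpha+o(1)}$ for each fixed $\theta>0$.

By the first limit, with probability $1-o(1)$ no multiplier in $\mathcal A$ exceeds $(1+\eta)b$. By the second, some good set has a multiplier above $(1-\eta)b$, except with probability at most $\exp(-\eta m\Pr[\xi>(1-\eta)b])=o(1)$. When both events hold,

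$$(1+\eta)\,b\,f(\mathrm{top}(\mathcal A))\ \ge\ \tilde f(\mathrm{top}(\mathcal A))\ \ge\ (1-\eta)\,b\,(v-\eta).$$

Therefore $f(\mathrm{top}(\mathcal A))\ge(1-2\eta)(v-\eta)\ge v-3\eta$. □

## 3 The Padded Greedy for Cardinality Constraints

We smooth the noise by padding a set with a few more elements in all possible ways.

**Definition.** *Let $\mathcal U_r(S)$ be the family of all $\binom{n-|S|}{r}$ supersets of $S$ of size $|S|+r$. The **padded value** and **noisy padded value** of $S$ are*

$$F_r(S)=f[\mathcal U_r(S)],\qquad\tilde F_r(S)=\tilde f[\mathcal U_r(S)].$$

Throughout this section $\epsilon\in(0,1)$ is fixed.

### 3.1 Analysis for $k\ge5/\epsilon$

We run greedy on $\tilde F_4$. Four padding elements give enough samples for a union bound over all sets. The output is padded with five, so its size is one that greedy never queried.

> **Algorithm 1** PADDED-GREEDY
>
> **Input:** precision $\epsilon$, budget $k\ge5/\epsilon$
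>
> 1. $S\leftarrow\emptyset$, $\ \ell\leftarrow\lfloor(1-\epsilon)k\rfloor$
> 2. **while** $|S|<\ell$ **do** $\ S\leftarrow S+\operatorname{argmax}_{x\notin S}\tilde F_4(S+x)$
> 3. **return** $\mathrm{top}(\mathcal U_5(S))$

Since $\epsilon k\ge5$ and $k\le n$, we have

$$\ell+5\le k,\qquad\ell\ge(1-2\epsilon)k,\qquad n-\ell\ge\epsilon n.\tag{2}$$

In particular, every set the algorithm queries is feasible and has value at most $1$. There are $O(n^6)$ queries.

The padded value obeys the usual greedy inequality.

**Lemma 3.1.** *If $|S|\le n-5$, then $F_5(S)\ge F_4(S)$ and*

$$\max_{x\notin S}F_4(S+x)-F_4(S)\ \ge\ \frac{1-F_4(S)}{k}.$$

*Proof.* Order $N$ uniformly at random. Let $P_r(A)$ consist of $A$ and the first $r$ elements outside $A$, so that $F_r(A)=\mathbb E[f(P_r(A))]$. The first claim follows from $P_5(S)\supseteq P_4(S)$.

For $x\notin S$ we also have $P_4(S+x)\supseteq P_4(S)+x$. By monotonicity and submodularity,

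$$1\le f(P_4(S)\cup O)\le f(P_4(S))+\sum_{x\in O\setminus S}\big(f(P_4(S+x))-f(P_4(S))\big).$$

Take expectations. The sum has at most $k$ terms, and each is at most the non-negative quantity $\max_{x\notin S}F_4(S+x)-F_4(S)$. □

**Theorem 3.2.** *For $5/\epsilon\le k\le n$, with probability $1-o(1)$ Algorithm 1 returns a set of value at least $(1-1/e-5\epsilon)\,\mathrm{OPT}$.*

*Proof.* Let $\delta=\epsilon/k\ge\epsilon/n$. For $|A|\le\ell$, the family $\mathcal U_4(A)$ has $\Omega(n^4)$ members by (2). By Lemma 2.1 and a union bound over at most $2^n$ sets,

$$|\tilde F_4(A)-F_4(A)|\le\delta\quad\text{for all }|A|\le\ell,$$

except with probability $2^{n+1}e^{-\Omega(n^2)}=o(1)$.

On this event, each iteration maximizes $F_4(S+x)$ up to an error of $2\delta$. Let $\Delta_i$ be the value of $1-F_4(S)$ after $i$ iterations. Then $\Delta_0\le1$, and Lemma 3.1 gives $\Delta_{i+1}\le(1-1/k)\Delta_i+2\delta$. Using (2),

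$$\Delta_\ell\ \le\ (1-1/k)^\ell+2\delta k\ \le\ e^{-\ell/k}+2\epsilon\ \le\ 1/e+4\epsilon.$$

So the final set $S$ satisfies $F_5(S)\ge F_4(S)\ge1-1/e-4\epsilon$.

Now condition on the multipliers of all sets of size at most $\ell+4$. They determine both $S$ and the event above. The $\Omega(n^5)$ members of $\mathcal U_5(S)$ have size $\ell+5$, so their multipliers are still i.i.d. from $\mathcal D$. By Lemma 2.2, with probability $1-o(1)$ the output has value at least $F_5(S)-\epsilon$. □

### 3.2 Optimization for Constant $k$

For constant $k$ we cannot spare room for padding, but we can search exhaustively. For a set $S$ of size $k$, define the *ball*

$$\mathcal B(S)=\{S-s+x:\ s\in S,\ x\notin S\}.$$

It consists of $k(n-k)$ distinct sets of size $k$. The next lemma shows that if $F_1(S)$ is large, then either $S$ or its ball is valuable. We cannot estimate $f(S)$, but we can estimate the mean value of the ball, and that suffices to choose between them.

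> **Algorithm 2** KEEP-OR-SWAP
>
> **Input:** budget $k$
>
> 1. $S\leftarrow\operatorname{argmax}_{|A|=k}\tilde F_1(A)$
> 2. **if** $\tilde f[\mathcal B(S)]\ge\frac{k}{k+1}\tilde F_1(S)$ **then return** $\mathrm{top}(\mathcal B(S))$
> 3. **else return** $S$

**Lemma 3.3.** *If $|S|=k<n$, then $f(S)+k\,f[\mathcal B(S)]\ge k\,F_1(S)$.*

*Proof.* Let $T=S+x$ with $x\notin S$, and order $T$ arbitrarily. By submodularity, $f(T)-f(T-y)$ is at most the marginal contribution of $y$ to the elements that precede it. Summing gives $\sum_{y\in T}(f(T)-f(T-y))\le f(T)$. Since $|T|=k+1$, this says

$$f(S)+\sum_{s\in S}f(S-s+x)\ge k\,f(S+x).$$

Average over $x\notin S$. □

**Theorem 3.4.** *For fixed $k\ge1$, with probability $1-o(1)$ Algorithm 2 returns a set of value at least $\big(\frac{k}{k+1}-\epsilon\big)\mathrm{OPT}$.*

*Proof.* Let $\beta=k/(k+1)$ and $\delta=\epsilon/(3k)$. Sets of size $k+1$ have value at most $2$ by subadditivity. By Lemma 2.1, except with probability $2n^ke^{-c\delta^2(n-k)}=o(1)$, we have $|\tilde F_1(A)-F_1(A)|\le\delta$ for all $A$ of size $k$. In that case,

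$$w:=\tilde F_1(S)\ge\tilde F_1(O)\ge F_1(O)-\delta\ge1-\delta.$$

The set $S$ depends only on the multipliers of sets of size $k+1$, whereas the members of $\mathcal B=\mathcal B(S)$ have size $k$. We may therefore condition on $S$ and apply Lemmas 2.1 and 2.2 to $\mathcal B$. With probability $1-o(1)$,

$$|\tilde f[\mathcal B]-f[\mathcal B]|\le\delta\qquad\text{and}\qquad f(\mathrm{top}(\mathcal B))\ge f[\mathcal B]-\delta.$$

Assume all of these events. If $\tilde f[\mathcal B]\ge\beta w$, then the output $\mathrm{top}(\mathcal B)$ has value at least $\beta w-2\delta$. Otherwise the output is $S$, and Lemma 3.3 together with $k(1-\beta)=\beta$ gives

$$f(S)\ge k\big(F_1(S)-f[\mathcal B]\big)\ge k\big(w-\beta w-2\delta\big)=\beta w-2k\delta.$$

In both cases the value is at least $\beta-3k\delta=\beta-\epsilon$. □

### 3.3 Information Theoretic Lower Bound

**Claim 3.5.** *Let $k=1$ and let $\mathcal D$ be exponential with mean $1$. For every randomized algorithm, with any number of queries, there is a monotone submodular function on which its expected ratio is at most $\frac12+\frac{3}{4\sqrt n}$.*

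*Proof.* Consider the monotone submodular functions

$$f_0(S)=\min\{2,|S|\},\qquad f_z(S)=\min\{2,\ |S|+\mathbf 1[z\in S]\}\quad(z\in N).$$

Let $\Pr_0$ and $\Pr_z$ denote probability, over the noise and the algorithm's coins, under $f_0$ and $f_z$. Choose $z$ such that $\Pr_0[\text{output}=\{z\}]\le1/n$.

The functions $f_0$ and $f_z$ differ only at $\{z\}$. The answer $Y=\tilde f(\{z\})$ is exponential with mean $1$ under $f_0$ and with mean $2$ under $f_z$. Hence the likelihood ratio of the entire table of answers is $e^{Y/2}/2$, which is at most $\sqrt n/2$ when $Y\le\ln n$. It follows that

$$\Pr\nolimits_z[\text{output}=\{z\}]\ \le\ \Pr\nolimits_z[Y>\ln n]+\frac{\sqrt n}{2}\cdot\frac1n\ =\ \frac{3}{2\sqrt n}.$$

Under $f_z$ the optimum is $2$, and every feasible output other than $\{z\}$ has value at most $1$. □

**Proof of the main theorem.** We may assume $\epsilon<1$. If $k\ge25/\epsilon$, run Algorithm 1 with precision $\epsilon/5$ and apply Theorem 3.2.

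For the finitely many smaller $k$, run Algorithm 2, which takes time $n^{O(1/\epsilon)}$, and apply Theorem 3.4. When $k\ge2$ we have $k/(k+1)\ge2/3>1-1/e$. When $k=1$ the ratio is $1/2-o(1)$, because Algorithm 2 does not depend on $\epsilon$ and Theorem 3.4 holds for every fixed $\epsilon$.

The lower bound is Claim 3.5. □

## 4 More Related Work

Several of our ingredients come from earlier papers, although the proof uses none of their results as a black box.

Averaging over a family of nearby sets is due to Hassidim and Singer [HS17, HS18]. The following also come from [HS18]:

- the ball, and the idea of returning its top set;
- the analysis of the top set by counting good sets, of which Lemma 2.2 is a coarse form;
- the first line of Algorithm 2 and the inequality in Lemma 3.3, which underlie their randomized algorithm;
- the functions in Claim 3.5.

Huang et al. [HWYZ22] observe that padding with one random element gives a monotone submodular surrogate. Both they and Bhawalkar et al. [BCF+25] optimize an accurately estimated surrogate while leaving room in the solution for the padding. The latter also take a union bound over all sets, and note that greedy can be run on their surrogate.

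The greedy recurrence is that of Nemhauser, Wolsey and Fisher [NWF78], and its tolerance to errors of order $\epsilon/k$ appears in [HS16]. The stability of sample maxima behind Lemma 2.2 is classical [Gne43]. Reserving one cardinality for the last step is an instance of sample splitting.

### 4.1 Comparison with previous work

The proof is short because of three choices. It pads with a constant number of elements from the whole ground set, it reserves a fresh cardinality for a single final selection, and it uses the test in Algorithm 2 in place of a random choice. The table shows what these choices remove.

| In [HS18] | Here |
|---|---|
| Bundles of size $56/\epsilon$, and one-sided concentration bounds proved by sorting values into dense and sparse bins | Single elements, and one Chernoff bound |
| A noisy maximum in every iteration, with extreme values located to relative error $O(1/\sqrt{\log n})$ | One noisy maximum, with constant relative error |
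| Separate analyses for $k$ below and above $\sqrt{\log n}$ | One analysis for all $k\ge5/\epsilon$ |
| A maximum over a ball that was selected using the same multipliers | A maximum over unseen multipliers |
| Two algorithms for constant $k$, one of them randomized | One deterministic algorithm |

The full version of [HS17] also covers all $k$. It uses three regimes, including the bundle algorithm and a tournament among several runs of a smoothed greedy algorithm.

The proof in [HWYZ22] builds on the Filmus–Ward analysis of non-oblivious local search. It estimates the potential function by random sampling and changes surrogate at $k\approx n^{1/3}$. In return, its query complexity is polynomial in both $n$ and $1/\epsilon$, as is that of Algorithm 1. The reduction in [BCF+25] is short and extends to matroids, but it sets aside a random set of about $\log^2n$ elements and so needs $k$ larger than that. Neither result is deterministic, and neither reaches the smallest values of $k$.

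**Matroid constraints.** A separate result for intersections of matroids is stated in [HS18, Theorem 4.2], and we do not reprove it. Huang et al. [HWYZ22, Appendix A] argue that its algorithm does not attain the claimed ratio.

In fact, its success probability of $1-o(1)$ is unattainable without a further hypothesis on the matroid. Let the only non-empty independent sets be $\{x\}$ and $\{y\}$, and let $\mathcal D$ be uniform on $\{0,2\}$. Let $f(S)$ be either $\min\{1,|S\setminus\{x\}|\}$ or $\min\{1,|S\setminus\{y\}|\}$. With probability $1/4$ we have $\xi_{\{x\}}=\xi_{\{y\}}=0$, and then the two oracles coincide. So every algorithm returns value $0$ with probability at least $1/8$ on one of the two functions, although $\mathrm{OPT}=1$.
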